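# Byzantine SGD via a Single Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Alistarh, Allen-Zhu and Li showed that $m$ machines, an $\alpha<1/2$ fraction of them Byzantine, can minimize a smooth convex function to accuracy $\varepsilon$ in $\widetilde O\big(\frac1\varepsilon+\frac1{\varepsilon^2m}+\frac{\alpha^2}{\varepsilon^2}\big)$ stochastic gradient iterations, in any dimension. We give a short proof of this theorem. We map the history of each machine to one Euclidean vector, chosen so that the entire effect of the noise on SGD is a single inner product. One martingale inequality controls the good machines, the triangle inequality controls the Byzantine ones, and Young's inequality finishes the proof. The argument uses the original assumptions, holds with high probability, and covers nonsmooth and strongly convex objectives. It applies to the original algorithm, and shows that its three tests and three medians can be replaced by one test.

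## 1 Introduction

When stochastic gradient descent (SGD) is distributed over many machines, a single faulty machine can move the average gradient anywhere. Discarding outliers in each iteration is not enough, because a faulty machine can stay within the noise level of the others while always pushing in the same direction.

Alistarh, Allen-Zhu and Li [1] overcame this by testing each machine's reports across iterations. Their algorithm `ByzantineSGD` has optimal sample complexity up to logarithmic factors. Its analysis splits the error into a bias term and a variance term, and controls them through three statistics, each with its own median, test and concentration event. We show that this split is unnecessary.

### 1.1 The Model

A master wants to minimize a convex function $f(x)=\mathbb E_{s\sim\mathcal D}[f_s(x)]$ on $\mathbb R^d$. In iteration $k$ it sends a point $x_k$ to $m$ machines. Each good machine answers with $\nabla f_s(x_k)$ for a fresh sample $s$. At most $\alpha m$ machines are Byzantine, and they may collude and answer arbitrarily. The functions $f_s$ need not be convex or smooth.

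### 1.2 Our Results

We reprove the main theorem of [1].

> **Theorem 1** (informal). *Let $f$ be smooth and convex, and let $\alpha<1/2$. With high probability, the master finds $x$ with $f(x)-f(x^*)\le\varepsilon$ within*
> $$T=\widetilde O\Big(\frac1\varepsilon+\frac1{\varepsilon^2m}+\frac{\alpha^2}{\varepsilon^2}\Big)$$
> *iterations. For $\sigma$-strongly convex $f$, it suffices to take $T=\widetilde O\big(\frac1\sigma+\frac1{\sigma\varepsilon m}+\frac{\alpha^2}{\sigma\varepsilon}\big)$.*

Theorems 3.3, 3.4 and 4.1 below recover the rates of all four upper bounds in [1] (Theorems 3.8, 3.9, 4.2 and 4.3 there). The constants do not depend on $d$ or on $\frac12-\alpha$, and the factor $\log(mT/\delta)$ improves to $\log(m/\delta)$. We do not revisit the lower bounds of [1].

*Remark* 1.1. We present the proof for a filter with one test, which costs the master $O(m^2d)$ time per iteration. Section 5 shows that the same proof covers `ByzantineSGD`, with one constant corrected. That algorithm takes expected time $O(md)$ per iteration.

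### 1.3 Our Techniques

Let $e_k$ be the error in the direction used at iteration $k$. In the usual analysis of projected gradient descent, the errors enter only through $\sum_k\langle e_k,x_{k+1}-x^*\rangle$. This sum is awkward because $x^*$ is unknown and $x_{k+1}$ depends on $e_k$. Both difficulties disappear once we factor it as
$$\sum_k\langle e_k,x_{k+1}-x^*\rangle=\Big\langle\sum_k\Lambda_ke_k,\;W\Big\rangle. \tag{1.1}$$
Here $\Lambda_k$ is a linear map of norm at most $\sqrt3$ into a larger Euclidean space, and the master knows it *before* iteration $k$. Everything unknown or dependent on the future goes into the single vector $W$, whose length is paid for by gradient descent itself.

It remains to bound the norm of $\sum_k\Lambda_ke_k$, which is an average of one vector per machine. For a good machine this vector is a martingale of length $\widetilde O(\sqrt T)$. So we remove any machine that strays from the majority by more than that. The good machines then contribute $\widetilde O(\sqrt{T/m})$, and the others contribute $\widetilde O(\alpha\sqrt T)$.

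| | Section 3 of [1] | Section 3 here |
|---|---|---|
| tests | 3 | 1 |
| medians | 3 | 0 |
| concentration events | 3 | 1 |
| error terms | 2 | 1 |
| claims and lemmas before the theorem | 7 | 2 |

Table 1: The two proofs for smooth convex objectives. Both start from Pinelis' inequality and the projection inequality.

### 1.4 Related Work

**What we take from [1].** The original paper is the closest work, and it contains the only earlier proof we know of the high-probability theorem under these assumptions. The first two blocks of our map $\Lambda_k$ produce its statistics $B_i$ and $A_i$. The update rule, permanent removal, the criterion of being close to a majority, and stopping a machine's sums when it is removed also come from [1]. Our contribution is the factorization (1.1), which turns the whole analysis into one norm bound.

**Other Byzantine methods.** Allen-Zhu et al. [2] adapt concentration filters to nonconvex objectives. Methods that aggregate momenta or mini-batches [3, 10, 13] need only bounded variance, but their iteration bounds have $\alpha$ in place of $\alpha^2$. Dorfman, Yehya and Levy [6] obtain near-optimal rates from multilevel Monte Carlo and a median-based filter, even when the Byzantine set changes occasionally. Their convex bound [6, Theorem H.3] holds in expectation, assumes $\nabla f(x^*)=0$, and uses batches of random size. Gaucher, Dieuleveut and Hendrikx [7] reduce Byzantine optimization with heterogeneous data to an inexact gradient oracle, bounding the error of each iteration separately.

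**Standard ingredients.** Treating a sensor's concatenated readings as one vector, as our third block does, is the viewpoint of online robust mean estimation [9]. The one-step descent estimate is the usual one for smooth SGD [4, 11]. We treat Lipschitz functions as approximately smooth as in [5], and handle strong convexity by restarts as in [1, 8].

### 1.5 Roadmap

Section 2 states the assumptions and two classical inequalities. Section 3 treats convex objectives and Section 4 strongly convex ones. Section 5 applies the proof to the original filter.

## 2 Preliminaries

All norms are Euclidean, and $[n]=\{1,\dots,n\}$. A differentiable $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz, and *$\sigma$-strongly convex* if $f-\frac\sigma2\|\cdot\|^2$ is convex.

### 2.1 Byzantine Convex Stochastic Optimization

The objective $f$ is convex and differentiable. The good machines form a fixed unknown set $\mathsf{good}\subseteq[m]$ of size at least $(1-\alpha)m$, where $0\le\alpha<\frac12$. Write $\nabla_{k,i}$ for the reply of machine $i$ in iteration $k$, and let $\nabla_k=\nabla f(x_k)$.

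**Assumption 2.1.** *Given the history before iteration $k$, the replies $\{\nabla_{k,i}\}_{i\in\mathsf{good}}$ are independent, have mean $\nabla_k$, and satisfy $\|\nabla_{k,i}-\nabla_k\|\le\mathcal V$.*

The Byzantine replies may depend on the history and on the good replies of the current iteration.

### 2.2 Useful Inequalities

Both statements below are classical. We include their proofs for completeness.

**Lemma 2.2** (Pinelis [12]). *Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space with $\|X_t\|\le b$. Then for $r>0$,*
$$\Pr\Big[\max_{t\le n}\|X_1+\dots+X_t\|>r\Big]\le2e^{-r^2/(2nb^2)}.$$

*Proof.* Let $Y_t=X_1+\dots+X_t$ and $\lambda=r/(nb^2)$. Condition on the past before step $t$, and put $y=\|Y_{t-1}\|$. Then $\|Y_t\|^2\le y^2+b^2+2\langle Y_{t-1},X_t\rangle$. The right side lies in $[(y-b)^2,(y+b)^2]$, and its mean is the midpoint. The function $z\mapsto\cosh(\lambda\sqrt z)$ is increasing and convex, so bounding it by its chord gives $\mathbb E\cosh(\lambda\|Y_t\|)\le\cosh(\lambda y)\cosh(\lambda b)$. Iterate this and apply Doob's inequality to the submartingale $\cosh(\lambda\|Y_t\|)$. The probability is at most $\cosh(\lambda b)^n/\cosh(\lambda r)\le2e^{n\lambda^2b^2/2-\lambda r}$. □

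**Fact 2.3.** *If $x^+$ is the projection of $x-\eta\xi$ onto a closed convex set containing $u$, then*
$$2\eta\langle\xi,x^+-u\rangle\le\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2.$$

*Proof.* The right side equals $2\langle x-x^+,x^+-u\rangle$, and optimality of the projection gives $\langle x-\eta\xi-x^+,x^+-u\rangle\ge0$. □

## 3 Non-Strongly Convex Objectives

Fix a starting point $x_1$ and a radius $D>0$. Let $x^*$ minimize $f$ over $K=\{x:\|x-x_1\|\le D\}$. For a horizon $T$ and a failure probability $\delta\in(0,1)$, set
$$C=\log\frac{4m}\delta,\qquad R=\mathcal V\sqrt{6TC},\qquad\beta=\frac1{\sqrt m}+3\alpha.$$

Define the linear map $\Lambda_k:\mathbb R^d\to\mathbb R^d\times\mathbb R\times(\mathbb R^d)^T$ by
$$\Lambda_kv=\Big(v\ ;\ \frac{\langle v,x_k-x_1\rangle}D\ ;\ 0,\dots,0,\underbrace{v}_{\text{slot }k},0,\dots,0\Big).$$
We call its three parts *blocks*. Since $x_k\in K$, we have $\|\Lambda_kv\|\le\sqrt3\|v\|$.

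---

**Algorithm 1** `OneTestSGD`$(\eta,x_1,D,T,\delta)$

Start with $\mathsf{good}_0=[m]$ and $Z_1=\dots=Z_m=0$. For $k=1,\dots,T$:

1. For each $i\in[m]$, receive $\nabla_{k,i}$ and set $Z_i\leftarrow Z_i+\Lambda_k\nabla_{k,i}$.
2. Let $\mathsf{good}_k=\{i\in\mathsf{good}_{k-1}:\ \|Z_i-Z_j\|\le2R\text{ for more than }m/2\text{ indices }j\in[m]\}$.
3. Let $\xi_k=\frac1m\sum_{i\in\mathsf{good}_k}\nabla_{k,i}$, and let $x_{k+1}$ be the projection of $x_k-\eta\xi_k$ onto $K$.

Return $\overline x=(x_2+\dots+x_{T+1})/T$.

---

The third blocks need not be stored, since the test uses only the running sums $\sum_{t\le k}\|\nabla_{t,i}-\nabla_{t,j}\|^2$.

For the analysis, define
$$M_i^{(t)}=\sum_{k=1}^t\Lambda_k(\nabla_{k,i}-\nabla_k),\qquad e_k=\frac1m\sum_{i\in\mathsf{good}_k}(\nabla_{k,i}-\nabla_k),\qquad\mathsf{Error}=\sum_{k=1}^T\Lambda_ke_k.$$

### 3.1 Concentration

**Lemma 3.1.** *With probability at least $1-\delta$,*
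$$\max_{i\in\mathsf{good},\ t\le T}\|M_i^{(t)}\|\le R\qquad\text{and}\qquad\Big\|\sum_{i\in\mathsf{good}}M_i^{(T)}\Big\|\le R\sqrt m.\tag{3.1}$$

*Proof.* In each iteration, reveal the good replies one at a time and the Byzantine replies last. The map $\Lambda_k$ is fixed before iteration $k$. Hence the vectors $\Lambda_k(\nabla_{k,i}-\nabla_k)$, for $k\in[T]$ and $i\in\mathsf{good}$, are martingale differences of norm at most $\sqrt3\mathcal V$.

Apply Lemma 2.2 to the $T$ terms of each good machine with $r=R$, and to all the terms (at most $mT$) with $r=R\sqrt m$. There are at most $m+1$ applications, and each fails with probability at most $2e^{-C}=\delta/(2m)$. □

The rest of this section is deterministic.

### 3.2 Bounding the Error

**Lemma 3.2.** *If (3.1) holds, then no good machine is removed and $\|\mathsf{Error}\|\le\beta R$.*

*Proof.* In the test of iteration $t$ we have $Z_i-Z_j=M_i^{(t)}-M_j^{(t)}$. The good machines form a majority and are within $2R$ of each other, so they all pass. Any machine $i$ that passes is within $2R$ of some good machine, so $\|M_i^{(t)}\|\le3R$.

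Let $T_i\in\{0,\dots,T\}$ be the last index with $i\in\mathsf{good}_{T_i}$. Removal is permanent, so $\mathsf{Error}=\frac1m\sum_iM_i^{(T_i)}$. By (3.1), the good machines together contribute at most $R/\sqrt m$ to its norm. The others contribute at most $3\alpha R$. □

### 3.3 Smooth Case

**Theorem 3.3.** *Let $f$ be convex and $L$-smooth, let Assumption 2.1 hold, and let $0<\eta\le\frac1{2L}$. With probability at least $1-\delta$,*
$$f(\overline x)-f(x^*)\le\frac{2D^2}{\eta T}+12\eta\beta^2\mathcal V^2C.$$
*In particular, $\eta=\min\{\frac1{2L},\frac D{\beta R}\}$ gives*
$$f(\overline x)-f(x^*)\le\frac{4LD^2}T+10\beta D\mathcal V\sqrt{\frac CT}=O\Big(\frac{LD^2}T+\frac{D\mathcal V\sqrt C}{\sqrt{Tm}}+\frac{\alpha D\mathcal V\sqrt C}{\sqrt T}\Big).$$

*Proof.* Assume (3.1). Put $w_k=|\mathsf{good}_k|/m$, so that $\xi_k=w_k\nabla_k+e_k$. Lemma 3.2 gives $\frac12\le w_k\le1$. Put also $s_k=x_{k+1}-x_k$ and $Q=\sum_k\|s_k\|^2$. Smoothness and then convexity give
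$$f(x_{k+1})\le f(x_k)+\langle\nabla_k,s_k\rangle+\frac{\|s_k\|^2}{4\eta}\le f(x^*)+\langle\nabla_k,x_{k+1}-x^*\rangle+\frac{\|s_k\|^2}{4\eta}.\tag{3.2}$$

Now let $W=(x_1-x^*\,;\,D\,;\,s_1,\dots,s_T)$. Then $\|W\|^2\le2D^2+Q$, and for every $v$,
$$\langle\Lambda_kv,W\rangle=\big\langle v,\ (x_1-x^*)+(x_k-x_1)+s_k\big\rangle=\langle v,x_{k+1}-x^*\rangle.\tag{3.3}$$
Therefore
$$\begin{aligned}
\sum_{k=1}^Tw_k\big(f(x_{k+1})-f(x^*)\big)
&\overset{①}\le\sum_{k=1}^T\langle\xi_k-e_k,x_{k+1}-x^*\rangle+\frac Q{4\eta}\\
&\overset{②}\le\frac{D^2}{2\eta}-\frac Q{4\eta}-\langle\mathsf{Error},W\rangle\\
&\overset{③}\le\frac{D^2}\eta+\eta\|\mathsf{Error}\|^2.
\end{aligned}\tag{3.4}$$
Step ① is (3.2) multiplied by $w_k\le1$. Step ② telescopes Fact 2.3 for the $\xi_k$ and applies (3.3) to the $e_k$. Step ③ is Young's inequality, $|\langle\mathsf{Error},W\rangle|\le\eta\|\mathsf{Error}\|^2+\|W\|^2/(4\eta)$.

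Each $f(x_{k+1})-f(x^*)$ is nonnegative and $w_k\ge\frac12$. By convexity, the left side of (3.4) is thus at least $\frac T2(f(\overline x)-f(x^*))$. Lemma 3.2 now yields
$$f(\overline x)-f(x^*)\le\frac2T\Big(\frac{D^2}\eta+\eta\beta^2R^2\Big),$$
which is the first claim. For the stated $\eta$, the right side is at most $(4LD^2+4\beta DR)/T$, and $4\sqrt6<10$. □

### 3.4 Nonsmooth Case

**Theorem 3.4.** *Let $f$ be convex with $\|\nabla f\|\le G$ on $K$, and let Assumption 2.1 hold. Take $\eta=D/\sqrt{4G^2T+\beta^2R^2}$. With probability at least $1-\delta$,*
$$f(\overline x)-f(x^*)\le\frac{8GD}{\sqrt T}+10\beta D\mathcal V\sqrt{\frac CT}.$$

*Proof.* We have
$$f(x_{k+1})-f(x_k)-\langle\nabla_k,s_k\rangle\le2G\|s_k\|\le\frac{\|s_k\|^2}{4\eta}+4\eta G^2.$$
So (3.2), the only place where smoothness was used, holds with an extra term $4\eta G^2$. The preceding proof then gives
$$f(\overline x)-f(x^*)\le\frac2T\Big(\frac{D^2}\eta+\eta(4G^2T+\beta^2R^2)\Big)=\frac{4D}T\sqrt{4G^2T+\beta^2R^2}\le\frac{8GD}{\sqrt T}+\frac{4\beta DR}T.\qquad\square$$

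## 4 Strongly Convex Objectives

In this section $f$ is $\sigma$-strongly convex, $x^*$ is its minimizer over $\mathbb R^d$, and we are given $x^{(0)}$ with $\|x^{(0)}-x^*\|\le D$.

**Theorem 4.1.** *Let Assumption 2.1 hold, and put $P=\max\{1,\lceil\log_4\frac{\sigma D^2}{2\varepsilon}\rceil\}$ and $C'=\log(4mP/\delta)$. With probability at least $1-\delta$, $P$ successive runs of Algorithm 1 find $x$ with $f(x)-f(x^*)\le\varepsilon$ and $\|x-x^*\|^2\le2\varepsilon/\sigma$. The total number of iterations is*

- $O\big(\frac{PL}\sigma+\frac{\mathcal V^2C'}{m\sigma\varepsilon}+\frac{\alpha^2\mathcal V^2C'}{\sigma\varepsilon}\big)$ *if $f$ is $L$-smooth;*
- $O\big(P+\frac{G^2}{\sigma\varepsilon}+\frac{\mathcal V^2C'}{m\sigma\varepsilon}+\frac{\alpha^2\mathcal V^2C'}{\sigma\varepsilon}\big)$ *if $\|\nabla f\|\le G$ within distance $2D$ of $x^*$.*

*Proof.* Let $D_p=2^{-p}D$ and $\varepsilon_p=\max\{\varepsilon,\sigma D_p^2/2\}$. Then $\varepsilon_p=\sigma D_p^2/2$ for $1\le p<P$, and $\varepsilon_P=\varepsilon$. Run $p$ starts at $x^{(p-1)}$, uses radius $D_{p-1}$ and failure probability $\delta/P$, and returns $x^{(p)}$.

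Suppose $\|x^{(p-1)}-x^*\|\le D_{p-1}$. Since $D_{p-1}^2\le8\varepsilon_p/\sigma$, Theorem 3.3 gives $f(x^{(p)})-f(x^*)\le\varepsilon_p$ after
$$\Big\lceil\frac{64L}\sigma+\frac{3200\,\beta^2\mathcal V^2C'}{\sigma\varepsilon_p}\Big\rceil$$
iterations. In the nonsmooth case, Theorem 3.4 gives the same conclusion with $2048G^2/(\sigma\varepsilon_p)$ in place of $64L/\sigma$. Strong convexity then yields $\|x^{(p)}-x^*\|^2\le2\varepsilon_p/\sigma$. This continues the induction when $p<P$, and proves the accuracy claims when $p=P$.

Finally, take a union bound over the runs, and add their lengths using $\sum_p1/\varepsilon_p\le3/\varepsilon$. In the smooth case, $L\ge\sigma$ absorbs the rounding. □

Theorems 3.3 and 4.1 together prove Theorem 1.

## 5 The Original Filter

This section is needed only to obtain the same results for `ByzantineSGD` itself. That algorithm differs from Algorithm 1 in how it selects $\mathsf{good}_k$. It maintains
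$$A_i=\sum_{t\le k}\langle\nabla_{t,i},x_t-x_1\rangle\qquad\text{and}\qquad B_i=\sum_{t\le k}\nabla_{t,i},$$
takes thresholds $\mathfrak T_A,\mathfrak T_B$ as input, and chooses three centers:

- $A_{\mathsf{med}}$ is a median of the $A_i$.
- $B_{\mathsf{med}}$ is any $B_i$ within $\mathfrak T_B$ of more than half of the $B_j$.
- $\nabla_{\mathsf{med}}$ is any $\nabla_{k,i}$ within $2\mathcal V$ of more than half of the $\nabla_{k,j}$.

A machine $i\in\mathsf{good}_{k-1}$ is kept if
$$|A_i-A_{\mathsf{med}}|\le\mathfrak T_A,\qquad\|B_i-B_{\mathsf{med}}\|\le2\mathfrak T_B,\qquad\|\nabla_{k,i}-\nabla_{\mathsf{med}}\|\le4\mathcal V.\tag{5.1}$$
If a center does not exist, we let the algorithm remove no one in that iteration.

*Remark* 5.1. In [1, Algorithm 1], the second radius in (5.1) is printed as $\mathfrak T_B$. We double it because, when $B_{\mathsf{med}}$ comes from a Byzantine machine, the triangle inequality only places the good machines within $2\mathfrak T_B$ of it. The later algorithm of [2] also uses the doubled radius.

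**Theorem 5.2.** *With $\mathfrak T_A=2DR$ and $\mathfrak T_B=2R$, Theorems 3.3, 3.4 and 4.1 hold for this filter with $\beta=\frac1{\sqrt m}+9\alpha$.*

*Proof.* Only the first paragraph of the proof of Lemma 3.2 depends on the test. Assume (3.1), and define $A_\star,B_\star$ like $A_i,B_i$ but with the true gradients. The first two blocks of $M_i^{(k)}$ are $B_i-B_\star$ and $(A_i-A_\star)/D$. So for a good machine, the distances of $(A_i,B_i,\nabla_{k,i})$ from $(A_\star,B_\star,\nabla_k)$ are at most $(DR,R,\mathcal V)$.

Since the good machines form a majority, the centers exist and lie at distances at most $(DR,3R,3\mathcal V)$. Hence every good machine passes (5.1), and every machine that passes lies at distances at most $(3DR,7R,7\mathcal V)$. A machine in $\mathsf{good}_t$ has passed in all iterations up to $t$, so
$$\|M_i^{(t)}\|^2\le(7R)^2+(3R)^2+49\mathcal V^2T\le(9R)^2.$$
Thus Lemma 3.2 holds with $9R$ in place of $3R$. □

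*Remark* 5.3. For this filter we also recover, up to absolute constants, the bound that [1, Theorem 3.8] states for every $\eta\le\frac1{2L}$. Let $E_1,E_2,E_3$ be the blocks of $\mathsf{Error}$. The bounds above give $\|E_1\|,|E_2|\le\beta R$ and $\|E_3\|\le R/\sqrt m+7\alpha\mathcal V\sqrt T$. In step ③ of (3.4), use instead
$$|\langle\mathsf{Error},W\rangle|\le D\|E_1\|+D|E_2|+\eta\|E_3\|^2+\frac Q{4\eta}.$$
This gives
$$f(\overline x)-f(x^*)\le\frac{D^2}{\eta T}+O\Big(\beta D\mathcal V\sqrt{\frac CT}+\eta\mathcal V^2\Big(\frac Cm+\alpha^2\Big)\Big).$$

## References

[1] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS 2018. Numbering follows arXiv:1803.08917, March 2018.

[2] Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR 2021. arXiv:2012.14368.

[3] T. Dahan, K. Y. Levy. Fault tolerant ML: Efficient meta-aggregation and synchronous training. arXiv:2405.14759, 2024.

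[4] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR* 13, 2012.

[5] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146, 2014.

[6] R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML 2024. arXiv:2402.02951.

[7] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

[8] E. Hazan, S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR* 15, 2014.

[9] D. M. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. arXiv:2310.15932, 2023.

[10] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML 2021. arXiv:2012.10333.

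[11] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming* 133, 2012.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4), 1994.

[13] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
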